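# Nash equilibria of minimum entropy productions on arbitrary networks and beyond linear response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game in which each of $N$ players drives part of a finite Markov network and minimizes its partial entropy production plus a penalty for missing a common target. Fujimoto and Ito treated two bits near equilibrium. When the strategies are probability flows, with fixed edge activities or Onsager coefficients, we show that the Nash equilibrium on any network is unique and obeys a trade-off. It dissipates at most $(1+\kappa)^2/(4\kappa)$ times the cooperative minimum, where $\kappa$ is the largest ratio of penalties, and this constant is sharp. When the strategies are protocols of transition rates, the outcome is different. In linear response we solve this game on any network and identify exactly the tasks whose dissipation survives the quasistatic limit. For heat-bath kinetics, we prove that a Nash equilibrium exists arbitrarily far from thermal equilibrium. For two such subsystems with one refresh rate each, a task that changes the odds ratios leaves a positive sum of dissipation and error in every Nash equilibrium, uniformly in the duration.

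## I. Introduction

A stochastic system that changes its state in a finite time produces entropy [1]. The least possible amount is described by optimal transport, both for diffusions [2] and for jump processes under a kinetic constraint [3,4]. It vanishes as the inverse of the duration.

In a composite system, the entropy production splits into partial entropy productions [5], which usually cannot be minimized together. Fujimoto and Ito [6] formulated this conflict as a game. For two bits $X$ and $Y$ near equilibrium, with infinite penalties in the ratio $r=\lambda_X/\lambda_Y$, they obtained

$$
\Sigma^{\rm N}_{k}=\Sigma_{k}^{\min}+f_{k}(r;\gamma)\Sigma_{XY},\qquad
f_X=\frac{r^2(\gamma+1)}{(\gamma+r)^2},\quad f_Y=\frac{\gamma(\gamma+1)}{(\gamma+r)^2}. \tag{1}
$$

Here $\Sigma_{XY}$ is a shared contribution and $\gamma$ is a ratio of Onsager resistances. Equation (1) gives a trade-off between the subsystems, and the total is minimal at $r=1$.

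Later progress concerns cooperative optimization. Kamijima, Funo and Sagawa [7] determined the Pareto front of two partial entropy productions under a bound on the total activity. Langevin systems were treated in Ref. [8], and speed limits for subsystems in Ref. [9]. These results describe what a single controller can reach, but not what independent players select. Entropy production in a Nash equilibrium was also computed in Ref. [10], where it is an observable and not the players' cost.

In this study, we extend Eq. (1) to arbitrary networks, any number of players and finite penalties, and we go beyond linear response. This requires separating two games. Reference [6] defines the strategies as transition rates, but computes each best response with the opponent's *flows* held fixed. These are different problems, because flows at fixed rates respond to the distribution. We show that Eq. (1) is a special case of a general theorem for the flow game, and that it is the leading short-time term for the rate game. At long times, the rate game can dissipate a finite amount even when the penalties are equal.

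We use several established ideas: weighted potential games [11], variational inequalities for bounding inefficiency [12], and adjoint equations for open-loop differential games [13]. For quadratic costs, the constant in Theorem 1(c) is that of the Kantorovich inequality [14].

## II. Setup

### A. Markov jump process on a network

Consider a finite connected graph of states $z$. Its edges $e=(z\to z')$ are each oriented once and are partitioned into sets $\mathcal E_1,\dots,\mathcal E_N$, with $N\ge2$. For $0\le t\le\tau$,

$$
\dot p=\mathsf BJ,\qquad J_e=W_{z\to z'}p(z)-W_{z'\to z}p(z'),
$$

where $\mathsf B$ is the incidence matrix, so that $(\mathsf B^{\rm T}f)_e=f(z')-f(z)$. The partial entropy productions are

$$
\Sigma_k=\int_0^\tau dt\sum_{e\in\mathcal E_k}J_e\ln\frac{W_{z\to z'}p(z)}{W_{z'\to z}p(z')},\qquad \Sigma_{\rm tot}=\sum_k\Sigma_k .
$$

We call the network *multipartite* if $z=(x_1,\dots,x_N)$, the edges in $\mathcal E_k$ change only $x_k$, and they connect all $n_k$ values of $x_k$ whatever the other coordinates are.

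### B. Game-theoretical formulation

Fix a positive initial distribution $p^{\rm i}$ and a positive target $p^{\rm f}$. Player $k$ controls $\mathcal E_k$ and minimizes

$$
C_k=\Sigma_k+\lambda_kD,\qquad D=\frac12\sum_z\frac{[p(z,\tau)-p^{\rm f}(z)]^2}{p^{\rm f}(z)},\qquad\lambda_k>0 .
$$

Strategies are functions of time chosen in advance. In a Nash equilibrium, marked by a superscript N, no player gains by changing its own strategy. We write

$$
\kappa=\max_{k,l}\lambda_k/\lambda_l,\qquad \Psi=-\nabla D=1-p(\tau)/p^{\rm f}.
$$

The *infinite-penalty limit* sends all $\lambda_k$ to infinity with fixed ratios. A kinetic constraint is needed to make the problem nontrivial, and we consider three settings.

**Flow game.** Player $k$ chooses flows with finite $\Sigma_k=\int dt\sum_{e\in\mathcal E_k}\sigma_e(J_e)$, and only profiles with $p(t)>0$ are allowed. We take either

$$
\sigma_e(J)=\alpha_eJ^2\qquad\text{or}\qquad \sigma_e(J)=J\ln\frac{a_e+J}{a_e-J}\quad(|J|<a_e). \tag{2}
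$$

The first form fixes the Onsager resistance $\alpha_e$. The second is exact at any distance from equilibrium when the activity $a_e=W_{z\to z'}p(z)+W_{z'\to z}p(z')$ is fixed.

**Linear rate game.** The rates are close to rates $W^{\rm eq}$ in detailed balance with a distribution $\pi$. Put $p=\pi(1+\xi)$, $\alpha_e^{-1}=W^{\rm eq}_{z\to z'}\pi(z)$ and $\langle f,g\rangle=\sum_z\pi fg$. The game is defined by the leading-order expressions

$$
\alpha_eJ_e=A_e-(\mathsf B^{\rm T}\xi)_e,\qquad \Sigma_k=\int_0^\tau dt\sum_{e\in\mathcal E_k}\alpha_eJ_e^2,\qquad D=\tfrac12\|\xi(\tau)-\xi^{\rm f}\|^2 . \tag{3}
$$

The rates enter through $A_e=\ln[W_{z\to z'}\pi(z)/W_{z'\to z}\pi(z')]$. Player $k$ chooses square-integrable functions $A_e(t)$ for $e\in\mathcal E_k$.

**Heat-bath rate game.** Each player owns a family of subsets $b$ of states, called blocks. Two blocks share at most one state, and the edges are the pairs within a block. Each block has a fixed refresh rate $\omega_b>0$. Its owner chooses a probability distribution $u_b(\cdot,t)$ on $b$, measurable in $t$ and bounded away from zero, and

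$$
W_{z\to z'}=\omega_bu_b(z',t)\qquad(z\ne z'\in b).
$$

No approximation is made in this game. With blocks of size two, the network is arbitrary and the constraint fixes $W_{z\to z'}+W_{z'\to z}$, as for a quantum dot [15].

The *bipartite heat-bath model* has states $z=(x,y)$ with arbitrary finite alphabets. Player $X$ owns the blocks of fixed $y$, all with rate $\omega_X$. Player $Y$ owns the blocks of fixed $x$, all with rate $\omega_Y$.

## III. Overview of main results

Let $\Sigma_{\rm tot}^{\min}$ be the least total entropy production with the same kinetic constraint, duration and final distribution as the Nash equilibrium under discussion.

**Theorem 1.** *Consider the flow game on any network, with either form in Eq. (2).*

*(a) There is exactly one Nash equilibrium. It minimizes $\sum_k\Sigma_k/\lambda_k+D$.*

*(b) If $\lambda_k$ alone is raised, then $\Sigma_k^{\rm N}$ does not decrease and $\sum_{l\ne k}\Sigma^{\rm N}_l/\lambda_l+D^{\rm N}$ does not increase.*

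*(c) The following bound holds, and for both forms its constant is optimal for every $\kappa$:*

$$
\Sigma_{\rm tot}^{\min}\le\Sigma_{\rm tot}^{\rm N}\le\frac{(1+\kappa)^2}{4\kappa}\,\Sigma_{\rm tot}^{\min}. \tag{4}
$$

*(d) Suppose the target is reachable with finite entropy production. Then the infinite-penalty limit exists and satisfies (b) and (c) with $D^{\rm N}=0$. In this limit, $\Sigma_k^{\rm N}$ tends to its infimum $\Sigma_k^{\min}$ over processes reaching the target when $\lambda_k/\lambda_l\to0$ for all $l\neq k$. For two players with quadratic $\sigma_e$,*

$$
\Sigma^{\rm N}_{k}=\Sigma_{k}^{\min}+\sum_jf_{k}(r;\gamma_j)\,\Sigma^{(j)}\qquad(k=X,Y), \tag{5}
$$

*where $j$ runs over the shared modes defined in Sec. V.*

For the linear rate game, let $\Pi={\rm diag}(\pi)$ and define the self-adjoint operators $L_k\geq 0$ by

$$
\langle f,L_kg\rangle=\sum_{e\in\mathcal E_k}\alpha_e^{-1}(\mathsf B^{\rm T}f)_e(\mathsf B^{\rm T}g)_e .
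$$

Thus $-L_k$ generates the equilibrium dynamics on $\mathcal E_k$. We restrict all operators to functions of zero $\pi$-mean, on which $L=\sum_kL_k$ is invertible. Set

$$
L_{-k}=L-L_k,\qquad \delta=\frac{p^{\rm f}-p^{\rm i}}{\pi},\qquad \chi=L^{-1}\delta,\qquad K=\sum_k\ker L_{-k}.
$$

The unique cooperative optimum reaching the target has $\alpha_eJ_e=(\mathsf B^{\rm T}\chi)_e/\tau$ and dissipates $\langle\delta,\chi\rangle/\tau$. On a multipartite network, $K$ consists of the additive functions $\sum_kf_k(x_k)$.

**Theorem 2.** *Consider the linear rate game on any network, with fixed $\lambda_k$, and let*

$$
G=\sum_k\lambda_kL_k\int_0^\tau e^{-tL_{-k}}dt .
$$

*(a) The Nash equilibria correspond one-to-one to the solutions of $(2+G)\psi=\delta$, through*

$$
\alpha_eJ^{\rm N}_e(t)=\lambda_k\big(\mathsf B^{\rm T}e^{-(\tau-t)L_{-k}}\psi\big)_e\quad(e\in\mathcal E_k), \tag{6}
$$

$$
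\Sigma_k^{\rm N}=\lambda_k^2\int_0^\tau\big\langle e^{-tL_{-k}}\psi,\,L_ke^{-tL_{-k}}\psi\big\rangle\,dt . \tag{7}
$$

*For all but finitely many $\tau>0$, both $2+G$ and $G$ are invertible. The equilibrium is then unique, and its infinite-penalty limit is given by Eqs. (6) and (7) with $\psi=G^{-1}\delta$.*

*(b) In the infinite-penalty limit, $\Sigma_k^{\rm N}$ differs by $O(1)$ as $\tau\to0$ from its value in the quadratic flow game, which is proportional to $1/\tau$.*

*(c) Let $\tau\to\infty$, with finite or infinite penalties. If $\chi\in K$, then $\Sigma^{\rm N}_{\rm tot}=O(1/\tau)$. If $\chi\notin K$, then $\Sigma^{\rm N}_{\rm tot}$ converges to a strictly positive limit.*

*(d) If $\chi\notin K$ and $G$ is invertible, then $\Sigma_{\rm tot}^{\rm N}>\Sigma_{\rm tot}^{\min}$ in the infinite-penalty limit, whatever the ratios of the penalties.*

Far from equilibrium, we measure correlation by the log odds ratios, which are the interaction coordinates of information geometry [16]:

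$$
\vartheta(p)=\left(\ln\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}\right)_{x,x',y,y'} .
$$

**Theorem 3.** *(a) The heat-bath rate game has a Nash equilibrium for every choice of blocks, $p^{\rm i}$, $p^{\rm f}$, $\tau$ and finite $\lambda_k$.*

*(b) In the bipartite heat-bath model, let $p^{\rm i},p^{\rm f}\ge\rho>0$. There is $c>0$, depending only on $\rho,\omega_X,\omega_Y$ and $\kappa$, such that every Nash equilibrium satisfies*

$$
\Sigma_{\rm tot}^{\rm N}+D^{\rm N}\ \ge\ c\,\big\|\vartheta(p^{\rm f})-\vartheta(p^{\rm i})\big\|_\infty^2 . \tag{8}
$$

*In particular, $c$ is independent of $\tau$ and of the overall size of the penalties.*

## IV. Physical importance and example

### A. Irreversibility of creating correlations

Equation (6) shows why the two games differ. Any correlation that a player builds by deviating early is erased by the relaxation of the other subsystems. Each player therefore postpones this part of the task to the last relaxation time, and a longer duration does not help. The effect is reminiscent of free riding in dynamic public-good games [17].

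In linear response it is the generic case. On a multipartite network, the tasks with $\chi\in K$ form a subspace of dimension $\sum_k(n_k-1)$ in a space of dimension $\prod_kn_k-1$.

Theorem 3(b) shows that the effect is not produced by linearization. In the bipartite heat-bath model, cooperating players can reach any positive target with $\Sigma_{\rm tot}=O(1/\tau)$. Suppose the task changes an odds ratio and $\lambda_X+\lambda_Y\ge1$. Then $C_X+C_Y$ in every Nash equilibrium exceeds its cooperative minimum by a factor at least proportional to $\tau$. For a measurement starting from a product distribution, Eq. (8) gives

$$
\Sigma_{\rm tot}^{\rm N}+D^{\rm N}\ge cI/2,
$$

where $I$ is the mutual information of the target. Both consequences are verified at the end of Appendix D.

Quasistatic dissipation is also known to arise when the dependence of the rates on other subsystems is restricted [18]. Here each player's protocol may depend on the entire state, and the dissipation comes from incentives alone.

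### B. Example: measurement with unchanged marginals

In the linear rate game, let $p^{\rm i}=\pi=\pi_X\pi_Y$, and let the equilibrium dynamics resample $x$ and $y$ at rates $\omega_X$ and $\omega_Y$. Suppose that $p^{\rm f}$ has the same marginals as $\pi$. Then $L_X\delta=\omega_X\delta$ and $L_Y\delta=\omega_Y\delta$, and $I=\|\delta\|^2/2$ to leading order. With

$$
q_X=\frac{\omega_X}{\omega_Y}(1-e^{-\omega_Y\tau}),\qquad q_Y=\frac{\omega_Y}{\omega_X}(1-e^{-\omega_X\tau}),
$$

Eq. (7) gives, for infinite penalties,

$$
\Sigma_X^{\rm N}=\frac{r^2q_X(1+e^{-\omega_Y\tau})}{(rq_X+q_Y)^2}I,\qquad
\Sigma_Y^{\rm N}=\frac{q_Y(1+e^{-\omega_X\tau})}{(rq_X+q_Y)^2}I .
$$

The trade-off persists, but the best ratio becomes $r=(1+e^{-\omega_X\tau})/(1+e^{-\omega_Y\tau})$. Even at this ratio, the total tends to $I\omega_X\omega_Y/(\omega_X^2+\omega_Y^2)$ as $\tau\to\infty$. For $\omega_X=\omega_Y=\omega$ and $r=1$,

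$$
\Sigma^{\rm N}_{\rm tot}=\frac I2\coth\frac{\omega\tau}2=\Sigma^{\min}_{\rm tot}\,\frac{\omega\tau}{2}\coth\frac{\omega\tau}2 .
$$

Thus, already for two bits, equal penalties fail to minimize the total when the strategies are rates.

## V. Nash equilibrium solution in linear irreversible thermodynamics

We first derive Eqs. (6) and (7). Fix the strategies of all players except $k$, and let $J^{(k)}$ be the flow on $\mathcal E_k$. By Eq. (3),

$$
\dot\xi=\Pi^{-1}\mathsf BJ^{(k)}-L_{-k}\xi+(\text{a function of time fixed by the others}).
$$

Every square-integrable $J^{(k)}$ comes from exactly one strategy: solve this equation and read off $A_e$ from Eq. (3). The cost $C_k$ is strictly convex in $J^{(k)}$.

Adding $J'$ to $J^{(k)}$ changes $\xi(\tau)$ by $\int_0^\tau e^{-(\tau-t)L_{-k}}\Pi^{-1}\mathsf BJ'dt$. With $\psi=[\xi^{\rm f}-\xi(\tau)]/2$, the first variation of $C_k$ is therefore

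$$
2\int_0^\tau dt\sum_{e\in\mathcal E_k}\Big[\alpha_eJ_e-\lambda_k\big(\mathsf B^{\rm T}e^{-(\tau-t)L_{-k}}\psi\big)_e\Big]J'_e .
$$

Hence a profile is a Nash equilibrium exactly when Eq. (6) holds with this $\psi$. Flows of the form (6) give Eq. (7) and $\xi(\tau)-\xi(0)=G\psi$. The definition of $\psi$ is then equivalent to $(2+G)\psi=\delta$. The rest of Theorem 2 is proved in Appendix B.

We next derive Eq. (5). By Appendix A, the infinite-penalty limit of the flow game minimizes $\Sigma_X/\lambda_X+\Sigma_Y/\lambda_Y$ subject to reaching the target. With a Lagrange multiplier $\psi$, this gives

$$
\tau(\lambda_XL_X+\lambda_YL_Y)\psi=\delta,\qquad \Sigma_k^{\rm N}=\tau\lambda_k^2\langle\psi,L_k\psi\rangle .
$$

Choose a basis with $\langle v_i,Lv_j\rangle=\delta_{ij}$ and $L_Xv_j=\mu_jLv_j$, where $0\le\mu_j\le1$. Put $\Sigma^{(j)}=\langle v_j,\delta\rangle^2/\tau$. Then

$$
\Sigma_X^{\rm N}=\sum_j\frac{r^2\mu_j\,\Sigma^{(j)}}{(r\mu_j+1-\mu_j)^2},\qquad
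\Sigma_Y^{\rm N}=\sum_j\frac{(1-\mu_j)\,\Sigma^{(j)}}{(r\mu_j+1-\mu_j)^2}.
$$

The limits $r\to0$ and $r\to\infty$ identify the contributions of $\mu_j=1$ and $\mu_j=0$ as $\Sigma_X^{\min}$ and $\Sigma_Y^{\min}$. We call the other modes *shared*. With $\gamma_j=(1-\mu_j)/\mu_j$, they give Eq. (5).

The unshared modes span $K$, so $\chi\in K$ exactly when all shared $\Sigma^{(j)}$ vanish. A bipartite network has $(n_X-1)(n_Y-1)$ shared modes.

For two bits, the only shared mode is proportional to $L^{-1}[(-1)^{x+y}/\pi]$. Its flow minimizes $\sum_e\alpha_eJ_e^2$ subject to $\mathsf BJ=(-1)^{x+y}$. If $X$ carries a fraction $\theta$ of this flow, the cost is $\theta^2\alpha_X+(1-\theta)^2\alpha_Y$, where $\alpha_k=\sum_{e\in\mathcal E_k}\alpha_e$. At the minimum, the ratio of the second term to the first is $\gamma_j=\alpha_X/\alpha_Y$. This recovers Eq. (1).

## VI. Nash equilibrium solution far from equilibrium

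In the heat-bath game, let $p(b)=\sum_{z\in b}p(z)$. For $z\in b$, define

$$
s_b(z)=\frac{u_b(z)p(b)}{p(z)},\qquad j_b(z)=\omega_bp(z)[s_b(z)-1].
$$

Then $\dot p(z)=\sum_{b\ni z}j_b(z)$ and $\sum_{z\in b}j_b(z)=0$. The force on an edge of $b$ is $\ln s_b(z')-\ln s_b(z)$. Writing $b\in k$ for the blocks of player $k$, its entropy production rate is

$$
\dot\Sigma_k=\sum_{b\in k}\sum_{z\in b}\omega_b\,p\,(s_b-1)\ln s_b .
$$

Each summand is jointly convex in $(j_b(z),p(z))$, being a perspective of the convex function $(s-1)\ln s$. Its two partial derivatives are $g(s_b)$ and $-\omega_bh(s_b)$, where

$$
g(s)=\ln s+1-\frac1s,\qquad h(s)=\frac{(s-1)^2}{s}.
$$

Let $(R\phi)(z)=\sum_{z'}W_{z\to z'}[\phi(z')-\phi(z)]$, and let $R_{-k}$ omit the edges of player $k$. Given a strategy profile, define $\phi_k$ by the linear equation

$$
-\dot\phi_k(z)=(R_{-k}\phi_k)(z)+\sum_{b\in k,\ b\ni z}\omega_bh(s_b(z)),\qquad\phi_k(\tau)=\lambda_k\Psi . \tag{9}
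$$

**Lemma 1.** *A profile is a Nash equilibrium if and only if, for almost every $t$, every $k$ and every $b\in k$,*

$$
g(s_b(z))-\phi_k(z)\ \text{ is independent of } z\in b. \tag{10}
$$

*Proof.* With the other rates fixed, $\dot p=R_{-k}^{\rm T}p+\sum_{b\in k}j_b$. Hence $p$ is affine, and $C_k$ is convex, in $(j_b)_{b\in k}$.

Consider a bounded perturbation $j_b'$ with zero sum on each block. At small amplitude it is admissible, because the corresponding strategy $u_b=(p+j_b/\omega_b)/p(b)$ stays bounded away from zero. Let $p'$ be the induced perturbation of $p$. Equation (9) gives

$$
\frac{d}{dt}(\phi_k\cdot p')=\sum_{b\in k}\sum_{z\in b}\big[\phi_kj_b'-\omega_bh(s_b)p'\big].
$$

We have $p'(0)=0$, and the variation of $\lambda_kD$ is $-\phi_k(\tau)\cdot p'(\tau)$. The first variation of $C_k$ is therefore

$$
\int_0^\tau dt\sum_{b\in k}\sum_{z\in b}[g(s_b)-\phi_k]\,j_b' .
$$

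It vanishes for all such perturbations exactly when Eq. (10) holds. By convexity, this is equivalent to being a best response. ∎

Appendix C solves these conditions by a fixed-point argument. Appendix D shows that they nearly conserve $\vartheta(p)$ when the dissipation is small, however long the process lasts.

## VII. Conclusion and discussion

For flow strategies, the trade-off and the optimality of equal penalties hold on every network, and at fixed edge activities they hold far from equilibrium. Equation (4) gives the exact worst-case loss from unequal penalties. For rate strategies in linear response, the shared term that causes the trade-off also decides whether the quasistatic limit is reversible. In the bipartite heat-bath model, the obstruction persists without any linearization.

Theorem 3 has limits. It does not assert uniqueness, and its constant is not optimized. Part (b) is proved only for two subsystems with one refresh rate each. All our results concern protocols chosen in advance, and strategies that react to deviations may have other equilibria.

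## Appendix A: Nash equilibrium of the flow game

**Existence and uniqueness.** Positivity of $p(t)$ is preserved by a small step toward any other strategy. By convexity, an equilibrium strategy is therefore a best response even if positivity is ignored. By Jensen's inequality it is constant in time, and it satisfies

$$
\sigma_e'(J_e)=\lambda_k(\mathsf B^{\rm T}\Psi)_e\qquad(e\in\mathcal E_k). \tag{A1}
$$

These are the stationarity conditions of $\Phi=\sum_k\Sigma_k/\lambda_k+D$. On constant flows, $\Phi$ is strictly convex with compact sublevel sets, so Eq. (A1) has exactly one solution. By convexity, this solution is a best response for every player.

It remains to check positivity. By Eq. (A1), no probability leaves a state $z$ at which $\Psi$ is maximal. Hence $p(z,\tau)\ge p^{\rm i}(z)>0$, which gives $\max\Psi<1$. Thus $p(\tau)>0$ at every state, and $p(t)>0$ by linear interpolation. This proves (a).

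**Trade-off.** Let $U=\sum_{l\neq k}\Sigma_l/\lambda_l+D$, and let primes refer to the equilibrium at $\lambda_k'>\lambda_k$. The two minimizing properties give

$$
\frac{\Sigma_k-\Sigma_k'}{\lambda_k}\le U'-U\le\frac{\Sigma_k-\Sigma_k'}{\lambda_k'} .
$$

Hence $\Sigma_k'\ge\Sigma_k$ and $U'\le U$, which is (b).

**Efficiency.** Both functions in Eq. (2) are even and vanish at zero. For both, $\sigma'$ maps onto $\mathbb R$, and $\sigma''$ is positive and nondecreasing in $|J|$. We claim that, for all $J,J'$ and $\theta\ge0$,

$$
\sigma(J')+\theta\sigma'(J)(J-J')\ge\theta(2-\theta)\,\sigma(J). \tag{A2}
$$

Let $\sigma^*$ be the Legendre transform and let $y=\sigma'(J)$. By Young's inequality, the left side is at least $\theta yJ-\sigma^*(\theta y)$. By Taylor's formula at $y$, this quantity equals $\sigma(J)-(1-\theta)^2T(\theta)$, where

$$
T(\theta)=y^2\int_0^1(1-v)\,(\sigma^*)''\big((1-v+v\theta)y\big)\,dv .
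$$

The function $(\sigma^*)''$ is nonincreasing in the modulus of its argument, so $T(\theta)\le T(0)$. Setting $\theta=0$ in the Taylor identity gives $T(0)=\sigma(J)$. This proves Eq. (A2).

Now let $J$ be the equilibrium, and let $J'$ be any constant flow with the same final distribution. Constant flows suffice by Jensen's inequality. Since $J$ minimizes $\sum_k\Sigma_k/\lambda_k$ among such flows,

$$
\sum_k\lambda_k^{-1}\sum_{e\in\mathcal E_k}\sigma_e'(J_e)(J_e-J_e')=0 .
$$

Apply Eq. (A2) on $\mathcal E_k$ with $\theta=2\max_l\lambda_l/[(1+\kappa)\lambda_k]$, and sum over all edges. The linear terms cancel. Each $\theta$ lies between $2/(1+\kappa)$ and $2\kappa/(1+\kappa)$, so $\theta(2-\theta)\ge4\kappa/(1+\kappa)^2$. Equation (4) follows.

**Infinite penalties.** Replace $\lambda_k$ by $\Lambda\lambda_k$. The equilibrium minimizes $\sum_k\Sigma_k/\lambda_k+\Lambda D$. This minimum is at most the minimum of $\sum_k\Sigma_k/\lambda_k$ under the constraint $D=0$. As $\Lambda\to\infty$, the flows therefore stay in a compact set, and every limit point is the unique constrained minimizer.

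The proofs of (b) and (c) apply unchanged to this minimizer. Comparison with any process reaching the target gives

$$
\Sigma_k^{\rm N}\le\Sigma_k+\sum_{l\ne k}(\lambda_k/\lambda_l)\Sigma_l ,
$$

which proves the convergence to $\Sigma_k^{\min}$. Together with Sec. V, this proves (d).

**Sharpness.** Take two bits with $\alpha_X/\alpha_Y=r=\kappa$, and a task involving only the shared mode. Equation (5) gives the ratio

$$
f_X(\kappa;\kappa)+f_Y(\kappa;\kappa)=\frac{(1+\kappa)^2}{4\kappa},
$$

and finite penalties approach it. For fixed activities $a_e=2/\alpha_e$, the function $\tau^2\sigma_e(j/\tau)$ is at least $\alpha_ej^2$ and converges to it locally uniformly as $\tau\to\infty$. The rescaled constrained minimizers therefore converge, and the same ratio is approached. ∎

## Appendix B: Short and long times in the linear rate game

We treat $\nu+G$ for $\nu=2$ and $\nu=0$ together. Let $P_k$ be the orthogonal projection onto $\ker L_{-k}$, and let $L_{-k}^+$ be the pseudoinverse. Up to exponentially small terms, $\int_0^\tau e^{-tL_{-k}}dt=\tau P_k+L_{-k}^+$. Using $L_k=L-L_{-k}$, we find

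$$
L^{-1}(\nu+G)=\tau P+S+O(e^{-c\tau}),
$$

$$
P=\sum_k\lambda_kP_k,\qquad S=\nu L^{-1}+\sum_k\lambda_k\big[L_{-k}^+-L^{-1}(1-P_k)\big].
$$

The operator $P$ is self-adjoint, positive definite on $K$, and zero on $K^\perp$.

Let $0\ne\zeta\in K^\perp$ and $f=L^{-1}\zeta$. Since $\zeta\perp\ker L_{-k}$,

$$
\langle\zeta,L_{-k}^+\zeta\rangle\ge2\langle\zeta,f\rangle-\langle f,L_{-k}f\rangle=\langle\zeta,L^{-1}\zeta\rangle+\langle f,L_kf\rangle .
$$

Hence $\langle\zeta,S\zeta\rangle\ge\sum_k\lambda_k\langle f,L_kf\rangle>0$, and the compression $S_\perp$ of $S$ to $K^\perp$ is invertible. Block inversion on $K\oplus K^\perp$ shows that $\nu+G$ is invertible for large $\tau$, with

$$
(\nu+G)^{-1}\delta=\psi_\infty+O(1/\tau),\qquad\psi_\infty=S_\perp^{-1}\chi_\perp\in K^\perp . \tag{B1}
$$

Here $\chi_\perp$ is the orthogonal projection of $\chi$ onto $K^\perp$.

**Parts (a) and (b).** The functions $\det(2+G)$ and $\det(G/\tau)$ are entire in $\tau$. They are nonzero at $\tau=0$ and for large $\tau$, so they have finitely many positive zeros. Scaling the penalties by $\Lambda$ replaces $\psi$ in Eqs. (6) and (7) by $(2/\Lambda+G)^{-1}\delta$, which tends to $G^{-1}\delta$. This completes (a).

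As $\tau\to0$, we have $G=\tau[\sum_k\lambda_kL_k+O(\tau)]$ and $e^{-tL_{-k}}=1+O(\tau)$. The leading terms are the Lagrange equations of the flow game, which proves (b).

**Part (c).** The square root of the integral in Eq. (7) is a seminorm of $\psi$, bounded by a constant times $\sqrt\tau\|\psi\|$. The error in Eq. (B1) thus contributes $O(\tau^{-1/2})$ to $(\Sigma_k^{\rm N})^{1/2}$. If $\chi\in K$, then $\psi_\infty=0$ and $\Sigma_k^{\rm N}=O(1/\tau)$. In general,

$$
\lim_{\tau\to\infty}\Sigma_k^{\rm N}=\lambda_k^2\int_0^\infty\big\langle e^{-tL_{-k}}\psi_\infty,\,L_ke^{-tL_{-k}}\psi_\infty\big\rangle\,dt ,
$$

which is finite because $P_k\psi_\infty=0$. If $\chi\notin K$, then $\psi_\infty\ne0$. The sum of the nonnegative integrands is then positive at $t=0$, so the total is positive.

**Part (d).** Suppose that $\Sigma^{\rm N}_{\rm tot}=\Sigma^{\min}_{\rm tot}$. By uniqueness of the cooperative optimum,

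$$
\tau\lambda_k(\mathsf B^{\rm T}e^{-tL_{-k}}\psi)_e=(\mathsf B^{\rm T}\chi)_e\qquad(e\in\mathcal E_k,\ 0\le t\le\tau).
$$

By analyticity this holds for all $t$, and we let $t\to\infty$. For $l\ne k$, the function $P_l\psi$ is constant along the edges of $\mathcal E_k$. Hence $\mathsf B^{\rm T}\chi=\tau\mathsf B^{\rm T}P\psi$, so $\chi=\tau P\psi\in K$. ∎

## Appendix C: Existence in the heat-bath game

For small $\epsilon>0$, let $\mathcal U_\epsilon$ be the closed convex set of continuous profiles with $u_b\ge\epsilon$. Every profile satisfies

$$
p\ge\rho_0:=e^{-\tau\sum_b\omega_b}\min_z p^{\rm i}(z),
$$

so $\epsilon\le s_b\le1/\rho_0$ on $\mathcal U_\epsilon$. Given $u\in\mathcal U_\epsilon$, solve

$$
-\dot\phi_k(z)=(R\phi_k)(z)+\sum_{b\in k,\ b\ni z}\omega_b\Big[s_b(z)-1+\ln s_b(z)-\sum_{z'\in b}u_b(z')\ln s_b(z')\Big] \tag{C1}
$$

with $\phi_k(\tau)=\lambda_k\Psi$. Since $R$ is a Markov generator, its propagator does not increase the maximum norm. Thus $\|\phi_k\|_\infty\le C(1+|\ln\epsilon|)$, with $C$ independent of $\epsilon$ and $u$.

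The function $g$ is an increasing diffeomorphism from $(0,\infty)$ onto $\mathbb R$. For $b\in k$, define

$$
\tilde s_b(z)=g^{-1}\big(\phi_k(z)+\beta_b\big),\qquad\tilde u_b(z)=\tilde s_b(z)\,p(z)/p(b),
$$

where $\beta_b(t)$ is the unique number that normalizes $\tilde u_b$. By the implicit function theorem, $\tilde u_b$ is a smooth function of $(p,\phi_k)$.

Some state of $b$ has $\tilde s_b\ge1$, so $g(\tilde s_b)\ge-2\|\phi_k\|_\infty$ throughout $b$. Since $g(s)\le1-1/s$ for $s\le1$,

$$
\tilde u_b\ge\frac{\rho_0}{1+2C(1+|\ln\epsilon|)}\ge\epsilon
$$

for sufficiently small $\epsilon$. Fix such an $\epsilon$.

The map $u\mapsto\tilde u$ sends $\mathcal U_\epsilon$ continuously into itself. Its image is uniformly Lipschitz in time, because $p$ and $\phi_k$ are uniformly Lipschitz and stay in a compact set. The Arzelà–Ascoli and Schauder theorems give a fixed point.

At the fixed point, Eq. (10) holds. Since $\sum_zu_b/s_b=1$, a block $b\in k$ contributes

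$$
\omega_b\Big[\sum_{z'\in b}u_b(z')\ln s_b(z')-g(s_b(z))\Big]
$$

to $(R\phi_k)(z)$. The identity $s-1+\ln s-g(s)=h(s)$ then reduces Eq. (C1) to Eq. (9). By Lemma 1, the fixed point is a Nash equilibrium. ∎

## Appendix D: Lower bound in the bipartite heat-bath model

Fix a Nash equilibrium and set $\varepsilon^2=\Sigma_{\rm tot}+D$. All constants $c,C>0$, including those in $O(\cdot)$, depend only on $\rho,\omega_X,\omega_Y,\kappa$. Note that there are at most $1/\rho$ states.

Both $\|\vartheta(p^{\rm i})\|_\infty$ and $\|\vartheta(p^{\rm f})\|_\infty$ are at most $2\ln(1/\rho)$. It therefore suffices to prove

$$
\|\vartheta(p^{\rm f})-\vartheta(p^{\rm i})\|_\infty\le C\varepsilon \tag{D1}
$$

when $\varepsilon$ is below a small constant. We assume no lower bound on $p(t)$ at intermediate times.

By Eq. (10), we may take the strategies to be continuous. We write the estimates for player $X$, with $\phi=\phi_X$ and $s=s(x,y)$ its ratio $s_b$. The same estimates hold for $Y$. Equation (9) reads

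$$
-\dot\phi(x,y)=\omega_Xh(s(x,y))+\omega_Y\Big[\sum_{y'}u_Y(y'|x)\phi(x,y')-\phi(x,y)\Big], \tag{D2}
$$

where $u_Y(\cdot|x)$ is the strategy of $Y$. With ${\rm osc}=\max-\min$, define

$$
M={\rm osc}_{x,y}\,\phi,\qquad m=\max_y{\rm osc}_x\,\phi,\qquad\Delta=\max_x{\rm osc}_y\,\phi .
$$

Then $\max(m,\Delta)\le M\le m+\Delta$.

Since $\sum_xp(x|y)s=1$, each block contains a state with $s\le1$ and a state with $s\ge1$. Equation (10) thus gives $m/2\le\max|g(s)|\le m$. We also have the elementary inequalities

$$
h(s)\le\max(1,s)\,|g(s)|,\qquad (s-1)\ln s\ge c\min(1,|g(s)|)^2 .
$$

If $p\ge\rho/2$, then $s\le2/\rho$. If $M\le1$, then $1/2\le s\le e$. Consequently,

$$
\|\dot\phi\|_\infty\le CM\qquad\text{if } p\ge\rho/2\text{ or }M\le1, \tag{D3}
$$

$$
\dot\Sigma_X\ge c\min(1,m)^2\qquad\text{if }p\ge\rho/2 . \tag{D4}
$$

**Step 1: The two ends.** The inequality $(s-1)\ln s\ge2(s-1)^2/(s+1)$ and Cauchy–Schwarz give

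$$
\omega_X\sum_zp\,|s-1|\le(\omega_X\dot\Sigma_X)^{1/2}.
$$

Thus $p$ moves by at most $C\varepsilon$ in unit time. Also $\|p(\tau)-p^{\rm f}\|_\infty\le\sqrt2\,\varepsilon$. This proves Eq. (D1) for $\tau\le2$, so assume $\tau>2$. On $[0,1]$ and $[\tau-1,\tau]$ we have $p\ge\rho/2$, and $\vartheta(p)$ is within $C\varepsilon$ of $\vartheta(p^{\rm i})$ and $\vartheta(p^{\rm f})$, respectively.

Choose $t_0\in[0,1]$ with $\dot\Sigma_X(t_0)+\dot\Sigma_Y(t_0)\le\varepsilon^2$. By Eq. (D4), $m(t_0)\le C\varepsilon$ for both players.

The two terminal values $\phi_k(\tau)$ are multiples of the same function $\Psi$. Hence $m(\tau)\ge M(\tau)/2$ for at least one player. For that player, Eq. (D3) and Gronwall's inequality give $\|\phi(t)-\phi(\tau)\|_\infty\le M(\tau)/8$ on a final interval of constant length. There $m\ge M(\tau)/4$, and Eq. (D4) yields $M(\tau)\le C\varepsilon$. The other player's value is at most $\kappa$ times larger. Therefore

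$$
m(t_0)+M(\tau)\le C\varepsilon\qquad\text{for both players}. \tag{D5}
$$

**Step 2: An integral bound independent of $\tau$.** Let

$$
F_x=\min_y\phi(x,y),\qquad Q=\sum_x\min_yh(s(x,y)).
$$

At a minimizing $y$, the bracket in Eq. (D2) is nonnegative. Hence $-\dot F_x\ge\omega_X\min_yh(s(x,y))$ almost everywhere. Equations (9) and (10) also give

$$
\frac{d}{dt}(p\cdot\phi)=\omega_X\sum_zp\,[(s-1)g(s)-h(s)]=\dot\Sigma_X\ge0 .
$$

Since $F_x\le\min\phi+m$ and $\max\phi\le F_x+M$, we obtain

$$
F_x(t_0)-m(t_0)\le(p\cdot\phi)(t_0)\le(p\cdot\phi)(\tau)\le F_x(\tau)+M(\tau).
$$

With Eq. (D5), this implies

$$
\int_{t_0}^\tau Q\,dt\le C\varepsilon . \tag{D6}
$$

**Step 3: Estimates on a final interval.** Put $\Theta=2\ln(1/\rho)+1$, and let $\eta\in(0,1]$ be a small constant fixed below. Let $[t_1,\tau]$ be the largest final subinterval of $[t_0,\tau]$ on which $\|\vartheta(p)\|_\infty\le\Theta$ and both players have $M\le\eta$. By Step 1, these bounds hold strictly at $\tau$ when $\varepsilon$ is small. The constants in this step do not depend on $\eta$.

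On $[t_1,\tau]$ we have $g(s)=2(s-1)+O(M^2)$ and $c(s-1)^2\le h(s)\le CM^2$. Fix $y_*$, and put

$$
w(x)=\phi(x,y_*),\qquad \bar w(y)=\sum_xp(x|y)w(x).
$$

Subtracting the $p(\cdot|y)$-average in Eq. (10) gives

$$
2[s(x,y)-1]=w(x)-\bar w(y)+O(\Delta+M^2). \tag{D7}
$$

As $x$ varies, the ratio $p(x|y)/p(x|y_*)$ changes by a factor of at most $e^\Theta$. Its $p(\cdot|y_*)$-average is one, so

$$
p(x|y)\ge e^{-\Theta}p(x|y_*). \tag{D8}
$$

One of the nonnegative functions $\max w-w$ and $w-\min w$ has $p(\cdot|y_*)$-average at least $\frac12{\rm osc}\,w$. By Eq. (D8), there is thus a single $x$, a maximizer or minimizer of $w$, such that

$$
|w(x)-\bar w(y)|\ge\tfrac12e^{-\Theta}\,{\rm osc}\,w\qquad\text{for all }y .
$$

Since ${\rm osc}\,w\ge M-2\Delta$, Eq. (D7) implies $M\le C(\sqrt Q+\Delta+M^2)$. For small $\eta$, the last term can be absorbed. Using $\Delta\le\eta$, we get

$$
M^2\le C(Q+\eta\Delta). \tag{D9}
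$$

Next subtract Eq. (D2) at $(x,y')$ from Eq. (D2) at $(x,y)$. The averages over $u_Y$ cancel, and integration gives

$$
\Delta(t)\le e^{-\omega_Y(\tau-t)}\Delta(\tau)+C\int_t^\tau e^{-\omega_Y(t'-t)}M(t')^2\,dt' .
$$

Hence $\int_{t_1}^\tau\Delta\,dt\le C\varepsilon+C\int_{t_1}^\tau M^2dt$. Combine this with Eqs. (D6) and (D9), and fix $\eta$ small enough to absorb the term containing $\eta\Delta$. For both players,

$$
\int_{t_1}^\tau(\Delta+M^2)\,dt\le C\varepsilon . \tag{D10}
$$

**Step 4: Near conservation of the odds ratios.** The master equation is

$$
\frac{d}{dt}\ln p=\omega_X(s_X-1)+\omega_Y(s_Y-1).
$$

By Eq. (D7), the right side is a function of $x$ plus a function of $y$, up to errors whose integrals are bounded by Eq. (D10). Such additive functions cancel in $\vartheta$. Thus

$$
\|\vartheta(p(t))-\vartheta(p^{\rm f})\|_\infty\le C\varepsilon\qquad(t_1\le t\le\tau). \tag{D11}
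$$

By Eq. (D3), $M$ changes by at most a constant factor per unit time on $[t_1,\tau]$. If $t\le\tau-1$, then $M(t)^2\le C\int_t^{t+1}M^2dt'\le C\varepsilon$. Otherwise $M(t)\le CM(\tau)\le C\varepsilon$.

For small $\varepsilon$, all the bounds defining $t_1$ therefore hold strictly on $[t_1,\tau]$. By continuity, $t_1=t_0$. Equation (D11) at $t_0$, together with Step 1, proves Eq. (D1) and hence Theorem 3(b). ∎

**Consequences used in Sec. IV.** Write $d=p^{\rm f}-p^{\rm i}=d_X+d_Y$, with $d_Y(x,y)=n_X^{-1}\sum_{x'}d(x',y)$. Each $d_k$ sums to zero on every block of player $k$. The choice $j_b=d_k/\tau$ for $b\in k$ interpolates linearly between $p^{\rm i}$ and $p^{\rm f}$ and has $s_b=1+O(1/\tau)$. For large $\tau$ it is admissible, with $D=0$ and $\Sigma_{\rm tot}=O(1/\tau)$.

Finally, let $q$ be the product of the marginals of $p^{\rm f}$. The argument for Eq. (D8) gives $|\ln(p^{\rm f}/q)|\le\|\vartheta(p^{\rm f})\|_\infty$. By Pinsker's inequality,

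$$
I\le\sum_z(p^{\rm f}-q)\ln\frac{p^{\rm f}}q\le\|\vartheta(p^{\rm f})\|_\infty\sqrt{2I},
$$

so $I\le2\|\vartheta(p^{\rm f})\|_\infty^2$.
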